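\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\def\bE{{\mathbb E}}
\def\vep{\varepsilon}
\def\vs{\vskip 0.2cm}
\def\n{\noindent}

\begin{document}

\title{On exact tails of the compound Poisson distribution and extreme values of weighted random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the upper tail of the compound Poisson sum $Y_\lambda=X_1+\dots+X_{N_\lambda}$. The weights have a finite third moment, take positive values with positive probability, and have an upper tail of Poisson type or lighter. No regularity is assumed. We give an arithmetic condition that is necessary and sufficient both for Esscher's saddle-point formula to be asymptotically exact and for $Y_\lambda$ to lie in the Gumbel domain of attraction. The formula is then uniform in $\lambda\ge\lambda_0>0$. A non-lattice law is not enough: for weights $1$ and $\alpha>0$, the condition says that $\alpha$ has no exponentially good rational approximations. The Poisson-type bound on the tail cannot be weakened.

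Under the same conditions we obtain the Gumbel law for the maximal vertex degree of weighted random graphs with mean degree $\rho_0\le\rho\le n^{1/3}$. For dilute Wigner matrices with bounded centered weights whose squares satisfy the arithmetic condition, we prove Poisson statistics of the largest eigenvalues and the Gumbel law for the norm. This holds for $\rho_0\le\rho\le\kappa\ln n$, with any $\kappa$ below the threshold at which outliers disappear. For constant $\rho$, the arithmetic condition is necessary in both applications.
\end{abstract}

\section{Introduction, main results and discussion}

Let $X,X_1,X_2,\dots$ be i.i.d.\ real random variables, and let $N_\lambda$ be an independent Poisson variable with mean $\lambda$. We put
$$
Y_\lambda=\sum_{j=1}^{N_\lambda}X_j,\qquad H(u)=\bE e^{uX}. \eqno(1.1)
$$
Khorunzhiy \cite{K} studied the high moments of $Y_\lambda$ in three regimes that depend on the size of $\lambda$. He used them to bound the tail of $Y_\lambda$ and the maximal degree of weighted random graphs, and he related them to high moments of random matrices. Bounds of this kind give concentration. To find the fluctuations one needs the tail up to a factor $1+o(1)$, uniformly in $\lambda$.

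The expected answer is due to Esscher \cite{E}. For $t>\lambda\bE X$, define $u>0$, $\sigma$ and $I=I(t)$ by
$$
\lambda H'(u)=t,\qquad \sigma^2=\lambda H''(u),\qquad I=ut-\lambda(H(u)-1). \eqno(1.2)
$$
Esscher's formula is
$$
P(Y_\lambda>t)={e^{-I}\over u\sigma\sqrt{2\pi}}\,(1+o(1)). \eqno(1.3)
$$
If $\lambda\to\infty$ and $u$ is fixed, it holds for all non-lattice weights, as in the theorem of Bahadur and Ranga Rao \cite{BR}. If $\lambda$ is fixed and $t\to\infty$, it has been proved under regularity assumptions on a density of $X$ by Embrechts, Jensen, Maejima and Teugels \cite{EJMT} and by Jensen \cite{J}; see also \cite{AHLT}. Knopova and Kulik \cite{KK} obtained the analogous formula for densities of L\'evy processes under conditions of Cram\'er type. For arbitrary bounded weights, the logarithmic asymptotics is classical \cite[Section 26]{Sa}. We know of no earlier necessary and sufficient condition for (1.3).

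We write $X_+=\max(X,0)$ and assume that, for some $c>0$,
$$
P(X>0)>0,\qquad \bE|X|^3<\infty,\qquad \bE\exp\{cX_+\ln(1+X_+)\}<\infty. \eqno(1.4)
$$
This allows bounded, Gaussian and Poisson weights, but not gamma weights. The arithmetic condition is
$$
\lim_{s\to+\infty}\bE\big[(1-\cos sX)\,e^{\vep sX}\big]=\infty\quad\hbox{for every }\vep>0. \eqno(1.5)
$$

\n{\bf Theorem 1.1.} {\it Under (1.4), the following statements are equivalent.

a) Condition (1.5) holds.

b) For every $\lambda_0>0$ and every real $x$, uniformly in $\lambda\ge\lambda_0$,
$$
P\Big(Y_\lambda>t+{x\over u}\Big)={e^{-I-x}\over u\sigma\sqrt{2\pi}}\,(1+o(1)),\quad I\to\infty. \eqno(1.6)
$$

c) For some fixed $\lambda>0$, relation (1.3) holds as $t\to\infty$.

d) For some fixed $\lambda>0$, the maximum of $n$ independent copies of $Y_\lambda$ has a non-degenerate limit law after an affine normalization.

\n The limit in d) is then of Gumbel type.}
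\vs

Thus the validity of (1.3) for one value of $\lambda$ implies its validity in all three regimes, where $t/\lambda$ tends to $\bE X$, to a larger constant, or to infinity. Condition (1.5) has a simple meaning. The tail changes on the scale $1/u$, and (1.5) prevents the exponentially tilted sum from concentrating near a lattice with a span of this order.

\vs\n{\bf Corollary A.} {\it Under (1.4), statements a)--d) hold unless the restriction of the law of $X$ to $(0,\infty)$ is carried by a set of Hausdorff dimension zero.}

\vs\n{\bf Corollary B.} {\it If $X$ takes values in a compact subset of $(0,\infty)$, then a)--d) are equivalent to
$$
\lim_{s\to+\infty}s^{-1}\ln(1-\bE\cos sX)=0. \eqno(1.7)
$$
Suppose that $X$ takes exactly two values, $1$ and an irrational $\alpha>0$, and let $q_m$ be the denominators of the convergents of $\alpha$. Then (1.7) means that $\ln q_{m+1}=o(q_m)$.}
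\vs

The last assumption in (1.4) is optimal.

\vs\n{\bf Proposition C.} {\it Let $g\ge0$ be non-decreasing, with $g(y)=o(y\ln y)$. There is a weight $X>0$ with a density, with $H$ finite everywhere and $\bE e^{g(X)}<\infty$, for which a) holds while c) and d) fail.}
\vs

We turn to random graphs. Let $a_{ij}=a_{ji}$, $1\le i<j\le n$, be independent Bernoulli variables with mean $\rho/n$, where $\rho$ may depend on $n$. Attach independent copies $X_{ij}=X_{ji}$ of $X$ to the edges. The weighted degrees are $D_i=\sum_{j\ne i}a_{ij}X_{ij}$, and $D_{(1)}\ge D_{(2)}\ge\dots$ is their rearrangement. Take $\lambda=\rho$ in (1.2), and let $(t_n,u_n)$ be any solution of
$$
ne^{-I}=u\sigma\sqrt{2\pi}. \eqno(1.8)
$$
A solution exists by continuity. Let $\Pi$ be the Poisson process on the line with intensity $e^{-x}dx$. We say that a family of points converges to $\Pi$ if, for each $k$, its $k$ largest points converge in law to those of $\Pi$. The largest one then has the Gumbel limit law $\exp(-e^{-x})$.

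\vs\n{\bf Theorem 1.2.} {\it Assume (1.4), and let $0<\rho_0\le\rho\le n^{1/3}$. If (1.5) holds, the points $u_n(D_i-t_n)$ converge to $\Pi$. Conversely, if $\rho$ is constant and $D_{(1)}$ has a non-degenerate limit law after an affine normalization, then (1.5) holds.}
\vs

Now let $w$ be bounded, with $\bE w=0$ and $\bE w^2=1$. The dilute Wigner matrix $W$ is symmetric, with zero diagonal and entries $a_{ij}w_{ij}$, where the $w_{ij}$ are independent copies of $w$. Its eigenvalues are $\zeta_1\ge\zeta_2\ge\dots$ We use the notation above with $X=w^2$, and put
$$
h(\alpha)=\sup_{v\ge0}\,(\alpha v-H(v)+1),\qquad \tau_n={t_n-2\rho\over 2u_n(t_n-\rho)^{3/2}}. \eqno(1.9)
$$

\n{\bf Theorem 1.3.} {\it Let $0<\rho_0\le\rho\le\kappa\ln n$, where $\kappa<1/h(2)$.

a) If $X=w^2$ satisfies (1.5), there are numbers $\Lambda_n\sim t_n/\sqrt{t_n-\rho}$ such that the points $(\zeta_k-\Lambda_n)/\tau_n$ converge to $\Pi$. Moreover, $(\|W\|-\Lambda_n)/\tau_n$ has the Gumbel limit law.

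b) Let $\rho$ be constant. Whether or not (1.5) holds, for each fixed $k$ we have
$$
\zeta_k^2=D_{(k)}+\rho+O\big((\ln n)^{-1/11}\big) \eqno(1.10)
$$
with probability tending to one. The conclusion of a) holds if and only if (1.5) does, and one can then take $\Lambda_n=\sqrt{t_n+\rho}$.}
\vs

For growing $\rho$, the centering $\Lambda_n$ is defined implicitly, by (5.7) below.

The leading order of $\zeta_k$ for $\rho\to\infty$ was found by Tikhomirov and Youssef \cite{TY} and by Alt, Ducatez and Knowles \cite{ADK1}. Their results show that outliers disappear at $\rho=\ln n/h(2)$. Laws of large numbers for constant $\rho$ and unbounded weights are given in \cite{GHN}. For graphs without weights, the fluctuations at the edge were determined by Alt, Ducatez and Knowles \cite{ADK2} and by Hiesmayr and McKenzie \cite{HM}. We follow these two papers in reducing the problem to trees around vertices of large degree. In the weighted case, the eigenvalue equation on such a tree is again a compound Poisson tail problem, and we solve it by the method of Theorem 1.1.

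Section 2 contains the proof of Theorem 1.1. The corollaries and Proposition C are proved in Section 3. Sections 4 and 5 deal with vertex degrees and with eigenvalues. The letters $c,C$ denote positive constants that may change from line to line.

\section{Proof of Theorem 1.1}

As in \cite{K}, the main step is a local limit theorem for an auxiliary random variable. Its reduction to frequencies $|s|\le Ku$ is standard; compare \cite{St,CS}. The characteristic function may have many peaks in this range. We control them through the level sets of its modulus, an idea that goes back to Hal\'asz \cite{Ha}.

\subsection{Tilted variable and Central Limit Theorem}

Let $\lambda\ge\lambda_0$, where we may assume $\lambda_0\le1$. Let $b\in(0,\infty]$ be the essential supremum of $X$. We have
$$
H''(u)\ge c_Ae^{Au}\quad(u\ge0,\ 0\le A<b),\qquad I=\lambda\int_0^u vH''(v)\,dv. \eqno(2.1)
$$
Hence the conditions $I\to\infty$, $u\sigma\to\infty$ and $\lambda u^2\to\infty$ are equivalent.

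Let $Z$ have the law $e^{uy-\lambda(H(u)-1)}P(Y_\lambda\in dy)$. It has mean $t$ and variance $\sigma^2$, and
$$
P(Y_\lambda>y)=e^{-I}\,\bE\big[e^{-u(Z-t)};\,Z>y\big]. \eqno(2.2)
$$
The characteristic function of $Z-t$ is
$$
\Phi(s)=\exp\{\lambda(H(u+is)-H(u)-isH'(u))\}.
$$
Thus $|\Phi(s)|=e^{-\lambda\psi_u(s)}$, where $\psi_u(s)=\bE[(1-\cos sX)e^{uX}]$.

\vs\n{\bf Lemma 2.1.} {\it Under (1.4), we have $\bE|X|^3e^{uX}\le\beta H''(u)$ for $u\ge0$. Here $\beta\ge1$ is any sufficiently large constant if $b<\infty$, and $\beta=e^{C_1(1+u)}$ if $b=\infty$. Also,
$$
\lambda\psi_u(s)\ge\sigma^2s^2/3,\qquad |s|\le1/\beta. \eqno(2.3)
$$
As $I\to\infty$, we have $\beta/\sigma\to0$ and}
$$
\sigma\int_{|s|\le1/\beta}\big|\Phi(s)-e^{-\sigma^2s^2/2}\big|\,ds\to0. \eqno(2.4)
$$

{\it Proof.} Put $f(u)=\bE X_+^2e^{uX}$. Then $0<f(0)\le f(u)\le H''(u)$ and $\bE|X|^3e^{uX}\le\bE|X|^3+f'(u)$. If $b<\infty$, we use $f'\le bf$. In general, the inequality $vx\le cx\ln(1+x)+ve^{v/c}$ for $v,x\ge0$ gives
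$$
\ln\bE e^{vX_+}\le e^{C(1+v)}. \eqno(2.5)
$$
Since $\ln f$ is convex and increasing,
$$
f'(u)/f(u)\le\ln\big(f(u+1)/f(0)\big)\le C+\ln\bE e^{(u+2)X_+}.
$$
This proves the first assertion.

By (2.1), the ratio $\beta^2/H''(u)$ is bounded and vanishes as $u\to\infty$. Hence $\beta/\sigma\to0$ when $\lambda u^2\to\infty$. By Taylor's formula, the exponent of $\Phi(s)$ differs from $-\sigma^2s^2/2$ by at most $\beta\sigma^2|s|^3/6$. This gives (2.3). Relation (2.4) follows by dominated convergence in the variable $\sigma s$. \hfill$\Box$

\subsection{Local Limit Theorem}

{\bf Lemma 2.2.} {\it Assume (1.4) and (1.5). There is $a\in(0,1]$ such that, for large $u$,
$$
\psi_u(s)\ge\exp\{au/(1+s)\},\qquad 1/\beta\le s\le u. \eqno(2.6)
$$
For each fixed $K$, the minimum of $\psi_u$ on $[1/\beta,Ku]$ tends to infinity with $u$.}
\vs

{\it Proof.} Let $\psi_u^+(s)$ be the contribution of $\{X>0\}$ to $\psi_u(s)$. It is non-decreasing in $u$, and $0\le\psi_u-\psi_u^+\le2$. If $\psi_0^+$ vanished at some $s>0$, every $\psi_u^+$ would vanish at all multiples of $s$, contrary to (1.5). So $\psi_0^+(s)>0$ for $s>0$.

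Choose $s_0\ge1$ such that $\psi_s^+(s)\ge2e$ for $s\ge s_0$. For $s_0\le s\le u$, H\"older's inequality and $\psi_0^+\le2$ give
$$
\psi_u^+(s)\ge\psi_s^+(s)^{u/s}\,\psi_0^+(s)^{1-u/s}\ge e^{u/s}.
$$
Next fix $s_1\in(0,1]$. The continuous functions $\bE[1-\cos sX;\,X>2a]$ increase to $\psi_0^+(s)$ as $a\downarrow0$. By compactness, one of them is positive on $[s_1,s_0]$. Therefore $\psi_u\ge ce^{2au}$ on this interval.

If $b<\infty$, we take $s_1=1/\beta$ and obtain (2.6). If $b=\infty$, put $A=2C_1+2$, choose $A'$ with $P(A\le X\le A')>0$, and take $s_1=1/A'$. For $1/\beta\le s\le s_1$ we have $\psi_u(s)\ge cs^2e^{Au}\ge c'e^{2u}$. This completes the proof of (2.6).

For $s\le\sqrt u$, the last assertion follows from (2.6). For $\sqrt u\le s\le Ku$, it follows from $\psi_u(s)\ge\psi_{s/K}^+(s)$ and (1.5). \hfill$\Box$

\vs\n{\bf Lemma 2.3.} {\it Assume (1.4) and (1.5), and let $I\to\infty$. The measures
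$$
m(dy)=u\sigma\sqrt{2\pi}\;P\big(u(Z-t)\in dy\big)
$$
converge vaguely to Lebesgue measure, and $\sup_y m([y,y+1])=O(1)$.}
\vs

{\it Proof.} We first show that, for each fixed $K$,
$$
\sigma\int_{1/\beta\le s\le Ku}|\Phi(s)|\,ds\to0. \eqno(2.7)
$$
Passing to subsequences, we may suppose that $u$ is bounded or tends to infinity. In the first case $\lambda\to\infty$, $\sigma=O(\sqrt\lambda)$, and $\psi_u\ge\psi_0^+\ge c$ on the domain of integration. So (2.7) holds.

Let $u\to\infty$. For $T\ge1$, put
$$
R_T=\{s\in[0,Ku]:\lambda\psi_u(s)\le T\},\qquad L=\ln(4T/\lambda_0)>1.
$$
Define $\ell=au/(3L)$ if $au\ge2L$, and $\ell=1/\beta$ otherwise. Since $\beta\le e^{C(1+u)}$, in both cases $u/\ell\le CT^C$.

Suppose that $s,s'\in R_T$ and $d=|s-s'|\le\ell$. The inequality $1-\cos(x-y)\le2(1-\cos x)+2(1-\cos y)$ gives $\lambda\psi_u(d)\le4T$. We claim that $d\le1/\beta$. Otherwise $au\ge2L$ and $1/\beta<d\le u$. Then (2.6) gives $1+d\ge au/L$, so $d\ge au/(2L)>\ell$, a contradiction.

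Now (2.3) yields $d\le\sqrt{12T}/\sigma$. Cutting $[0,Ku]$ into intervals of length $\ell$, we obtain
$$
\sigma\,{\rm Leb}(R_T)\le(1+Ku/\ell)\sqrt{12T}\le C_KT^C.
$$
The minimum $T_*$ of $\lambda\psi_u$ on $[1/\beta,Ku]$ tends to infinity by Lemma 2.2. The left side of (2.7) is at most $C_K\int_{T_*}^\infty T^Ce^{-T}dT$. This proves (2.7).

Let $F_K\ge0$ be the Fej\'er kernel, whose Fourier transform is $(1-|\xi|/K)_+$. Then
$$
(m*F_K)(y)={\sigma\over\sqrt{2\pi}}\int\Big(1-{|s|\over Ku}\Big)_+\Phi(s)\,e^{-isy/u}\,ds.
$$
By (2.4), (2.7) and $u\sigma\to\infty$, this tends to $1$ for each $y$ and is bounded uniformly in $y$. Taking $K=1$ gives the bound on $m([y,y+1])$. This bound and the quadratic decay of $F_K$ show that every vague limit $m_\infty$ satisfies $m_\infty*F_K=1$. Letting $K\to\infty$, we see that $m_\infty$ is Lebesgue measure. \hfill$\Box$

\subsection{Proof of the equivalences}

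{\it From a) to b) and c).} By (2.2),
$$
P(Y_\lambda>t+x/u)={e^{-I}\over u\sigma\sqrt{2\pi}}\int_{(x,\infty)}e^{-y}\,m(dy).
$$
The integral tends to $e^{-x}$ by Lemma 2.3. This is b), and c) is a special case.

\vs{\it From c) to d).} For fixed $\lambda$ and $t\to\infty$, Lemma 2.1 gives
$$
{dI\over dt}=u,\qquad {du\over dt}={1\over\sigma^2}\to0,\qquad \Big|{d\ln\sigma^2\over dt}\Big|\le{\beta\over\sigma^2}\to0.
$$
So (1.3) implies $P(Y_\lambda>t+x/u)\sim e^{-x}P(Y_\lambda>t)$. With $(t_n,u_n)$ as in (1.8), we get $nP(Y_\lambda>t_n+x/u_n)\to e^{-x}$, which gives d).

\vs{\it From d) to a).} The variable $Y_\lambda$ is unbounded above and has all positive exponential moments. This excludes the Weibull and Fr\'echet types, so the limit is of Gumbel type. By the representation theorem of Balkema and de Haan \cite[Proposition 1.4]{Re},
$$
P(Y_\lambda>y)\sim R(y)=c\exp\Big\{-\int_{y_0}^y{dv\over f(v)}\Big\},\quad y\to\infty, \eqno(2.8)
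$$
where $f$ is positive and absolutely continuous, and $f'\to0$.

Fix $\vep>0$, put $u=\vep s$ and $z=u+is$, and let $s\to\infty$. Set
$$
M(z)=\int_{-\infty}^\infty e^{zy}P(Y_\lambda>y)\,dy=z^{-1}\bE e^{zY_\lambda}.
$$
Given $\eta\in(0,1/2)$, choose $y_1$ such that $|f'(y)|\le\eta$ and $|P(Y_\lambda>y)/R(y)-1|\le\eta$ for $y\ge y_1$. Since $Y_\lambda$ is unbounded, $e^{uy_1}/u=o(M(u))$. Hence the range $y<y_1$ is negligible. We have
$$
{d\over dy}\Big({f\over zf-1}\,e^{zy}R\Big)=e^{zy}R\,\Big(1-{f'\over(zf-1)^2}\Big),
$$
and $|zf-1|\ge\max(sf,s/|z|)$. Integration gives
$$
\Big|\int_{y_1}^\infty e^{zy}R\,dy\Big|\le{e^{uy_1}R(y_1)\over s}+\eta(1+\vep^2)\int_{y_1}^\infty e^{uy}R\,dy.
$$
As $\eta$ is arbitrary, $M(z)=o(M(u))$. Therefore $e^{-\lambda\psi_u(s)}=|zM(z)|/(uM(u))\to0$, which is (1.5). Theorem 1.1 is proved. \hfill$\Box$

\vs
We shall need the following variant in Section 5.

\vs\n{\bf Lemma 2.4.} {\it Let $0\le X\le b<\infty$ satisfy (1.5). Let $\Gamma\in[1/2,2]$ be independent of $X$. Then (1.6) holds for the weights $X\Gamma$, with their own parameters (1.2), as $\lambda u^2\to\infty$. It is uniform in $\lambda\ge\lambda_0$ and in the law of $\Gamma$.}
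\vs

{\it Proof.} Relation (2.1) with $A=b/4$ and Lemma 2.1 with $\beta=2b+1$ hold uniformly. The function $\psi$ of the new weights is $\bE\,\psi_{u\Gamma}(s\Gamma)$. It is uniformly positive for $s$ in a compact subset of $(0,\infty)$. Apply Lemma 2.2 to $X$ with the constant $2\beta$ and average over $\Gamma$. Both conclusions follow for $X\Gamma$, uniformly, with $a/2$ in place of $a$. The proofs of Lemma 2.3 and of (1.6) then apply without change. \hfill$\Box$

\section{Particular classes of weights}

\subsection{Proof of Corollary A}

If (1.5) fails, there are $\vep>0$ and $s_k\ge k$ such that $\psi_{\vep s_k}(s_k)$ is bounded. Then $\sum_k k^{-2}(1-\cos s_kX)e^{\vep s_kX}$ converges almost surely. Hence, almost surely,
$$
{\rm dist}(s_kX,2\pi{\mathbb Z})\le ke^{-\vep s_kX/2}\quad\hbox{for all large }k.
$$
For a given $k$, the points of $[1/m,m]$ that satisfy this inequality are covered by $O(s_k)$ intervals of length $2e^{-\vep s_k/(2m)}$. So the points that satisfy it for all large $k$ form a set of Hausdorff dimension zero. It remains to take the union over $m$. \hfill$\Box$

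\subsection{Proof of Corollary B}

If $0<a\le X\le b$, then $e^{\vep as}\psi_0(s)\le\psi_{\vep s}(s)\le e^{\vep bs}\psi_0(s)$. Since $\psi_0\le2$, conditions (1.5) and (1.7) are equivalent.

Let $\|x\|$ denote the distance from $x$ to the integers. For the values $1$ and $\alpha$ we have $\psi_0(2\pi x)\asymp\|x\|^2+\|\alpha x\|^2$. If $q$ is the integer nearest to $x$, then $\|q\alpha\|\le\|\alpha x\|+\alpha\|x\|$. Thus (1.7) means that $q^{-1}\ln\|q\alpha\|\to0$ along the integers. The assertion follows from the classical bounds $\|q_m\alpha\|\le1/q_{m+1}$ and $\|q\alpha\|\ge1/(2q_{m+1})$ for $q_m\le q<q_{m+1}$. \hfill$\Box$

\vs
Small weights give another obstruction. Let $X$ take the values $2^{-j}$, $j\ge0$, with arbitrary positive probabilities. This law is non-lattice. But at $s=2\pi2^m$ only the values below $2^{-m}$ contribute to $\psi$, so $\psi_{\vep s}(s)\le2e^{2\pi\vep}$. Hence (1.3) fails for every fixed $\lambda$.

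\subsection{Proof of Proposition C}

Adding $y\sqrt{\ln(1+y)}$ to $g$, we may assume that $g(y)/y\to\infty$. Put $y_0=1$ and $p_j=2^{-j}e^{-g(y_j)}$ for $j\ge1$. Choose $y_j>3y_{j-1}$ successively so large that
$$
P(y_{j-1}N_j>y_j/3)\le p_j/j,\qquad\hbox{and}\quad p_j\le p_{j-1}/j\quad\hbox{if }j\ge2.
$$
This is possible because $-\ln P(y_{j-1}N_j>y/3)\sim y\ln y/(3y_{j-1})$ as $y\to\infty$.

Let $X$ be uniform on $[y_j-1,y_j]$ with probability $p_j$, and uniform on $[0,1]$ with the remaining probability. Then $\bE e^{g(X)}<\infty$, and (1.5) holds by the Riemann--Lebesgue lemma. For fixed $\lambda$ and $j\ge\lambda$,
$$
1-e^{-\lambda p_j}\le P(Y_\lambda>y_j/2)\le P(Y_\lambda>y_j/3)\le\lambda\sum_{i\ge j}p_i+p_j/j.
$$
Both bounds are equivalent to $\lambda p_j$, so the ratio of the two tails tends to $1$. Under (1.3) this ratio would tend to zero, since $u\sigma$ increases with $t$ and $dI/dt=u\to\infty$. Under (2.8) it would also tend to zero, since $f(y)=o(y)$. \hfill$\Box$

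\section{Maximal vertex degree of weighted random graphs}

In this section (1.4) holds, $\lambda=\rho\in[\rho_0,n^{1/3}]$, and $p=\rho/n$.

Suppose that $I\le2\ln n$. By (2.1), $u=O(\ln\ln n)$ if $b<\infty$, and $u=o(\ln\ln n)$ if $b=\infty$. In the latter case we use (2.5). In both cases, since $\rho u^2\le CI$, we find that
$$
H(2u)+H''(u)+u\sigma\le n^{o(1)}. \eqno(4.1)
$$
At a solution of (1.8), $I$ and $u\sigma$ tend to infinity together. Hence $I\le\ln n$ for large $n$, and (4.1) gives $I(t_n)\sim\ln n$.

\vs\n{\bf Lemma 4.1.} {\it Let $I(t)\sim\ln n$, and let $J_n\subset(t-C/u,\infty)$ be Borel sets with $P(Y_\rho\in J_n)=n^{-1+o(1)}$. Then, for each fixed $k$,}
$$
P(D_1,\dots,D_k\in J_n)\sim P(Y_\rho\in J_n)^k.
$$

{\it Proof.} With probability $1-o(1)$ there is no edge among the first $k$ vertices. Given this, their degrees are independent sums of ${\rm Bin}(n-k,p)$ weights. The binomial and Poisson probabilities of each value up to $n^{2/5}$ have ratio $1+o(1)$, uniformly. Larger values have total probability $o(n^{-2})$. This gives the main term.

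For the remainder, we apply the exponential Markov inequality to $u(D_1+\dots+D_k)$:
$$
P(D_1,\dots,D_k\in J_n,\ a_{12}=1)\le C_ke^{-kI}\,pH(2u)\,(1+pH(2u))^{k^2}.
$$
By (4.1), this is at most $n^{-k-2/3+o(1)}$. \hfill$\Box$

\vs{\it Proof of Theorem 1.2.} Assume (1.5). Let $J$ be a finite union of non-degenerate intervals, bounded below. By (1.6), (1.8) and Lemma 4.1, the $k$-th factorial moment of the number of points $u_n(D_i-t_n)$ in $J$ tends to $(\int_Je^{-x}dx)^k$. This proves convergence to $\Pi$.

Now let $\rho$ be constant, and do not assume (1.5). Chebyshev's inequality for $Z$ and (2.2) give
$$
P(Y_\rho>t-2\sigma)\ge{3\over4}\,e^{-I(t)-2u\sigma}. \eqno(4.2)
$$
Since $|(\ln H'')'|\le\beta$, the integral in (2.1) over $[u-1/\beta,u]$ shows that $I\ge cu\sigma^2/\beta$ for large $t$. Hence $u\sigma=o(I)$. By convexity, $I(t-2\sigma)\ge I(t)-2u\sigma$. Together with the bound $P(Y_\rho>y)\le e^{-I(y)}$, this gives
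$$
-\ln P(Y_\rho>y)\sim I(y),\quad y\to\infty. \eqno(4.3)
$$

We claim that $P(D_{(1)}\le y_n)-P(Y_\rho\le y_n)^n\to0$ for every sequence $y_n$. We may suppose that $nP(Y_\rho>y_n)\to\theta\in[0,\infty]$. If $\theta=0$, use the union bound and the comparison of binomial and Poisson laws above. If $0<\theta<\infty$, then (4.3) and Lemma 4.1 show that the number of degrees above $y_n$ is asymptotically Poisson with mean $\theta$. If $\theta=\infty$, then by (4.3) we can increase $y_n$ so that $nP(Y_\rho>y_n)$ still tends to infinity but is $n^{o(1)}$. Lemma 4.1 with $k=1,2$ and Chebyshev's inequality then apply.

So a limit law for $D_{(1)}$ implies statement d) of Theorem 1.1, and hence (1.5). \hfill$\Box$

\section{Largest eigenvalues of dilute random matrices}

We work under the assumptions of Theorem 1.3, so that $0\le X\le b<\infty$ and $\bE X=1$. We write $t=t_n$ and $u=u_n$. The abbreviation ``w.h.p.'' means with probability tending to one.

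We have $\rho h(t/\rho)=I\sim\ln n$. Hence $t/\rho\ge2+c$ and $u\ge c$. The ratio $I/(ut)=1-(H(u)-1)/(uH'(u))$ is bounded away from zero for such $u$. Therefore
$$
ut\asymp\ln n,\qquad c\le u\le C\ln\ln n,\qquad \tau_n\asymp(u\ln n)^{-1/2}. \eqno(5.1)
$$
Put
$$
\Lambda={t\over\sqrt{t-\rho}},\qquad g_\rho(z)={2\over z+\sqrt{z^2-4\rho}},\qquad r=\lceil(\ln n)^{4/5}\rceil.
$$
Then $g_\rho=1/(z-\rho g_\rho)$ and $tg_\rho(\Lambda)=\Lambda$. Both $\Lambda^2$ and $\Lambda^2-4\rho$ are of order $t$. We write $W_V$ for the principal submatrix on a vertex set $V$, and $B_r(i)$ for the ball of radius $r$ around $i$ in the graph $(a_{ij})$, with its induced edges.

For each fixed $k$, w.h.p.\ $D_{(k)}\ge(1-o(1))t$. Under (1.5), this follows from Theorem 1.2. For constant $\rho$ we have, without (1.5),
$$
D_{(k)}>t-t^{0.55}\quad\hbox{w.h.p.} \eqno(5.2)
$$
Indeed, $\sigma^2\le bt$, so (4.2) at the level $t-t^{0.55}/2$ gives $nP(Y_\rho>t-t^{0.55})\to\infty$. It remains to use (4.3), Lemma 4.1 and Chebyshev's inequality.

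\subsection{Neighborhoods of exceptional vertices}

Let $\delta,\eta\in(0,1/10)$ be small constants. Call $i$ {\it irregular} if $|D_i-\rho|>\delta t$, and call it a {\it hub} if $D_i>(1-\eta)t$. Every hub is irregular. Let $S$ be the set of hubs.

\vs\n{\bf Lemma 5.1.} {\it Given $\delta$, there are $m$ and $\eta_0>0$ such that the following holds w.h.p. Every vertex has at most $C\ln n$ neighbors. Every connected subgraph with at most $(\ln n)^{9/10}$ vertices has at most one cycle and fewer than $m$ irregular vertices. If $\eta\le\eta_0$ and such a subgraph contains a hub, it has no cycle and no other irregular vertex.}
\vs

{\it Proof.} The first assertion is the usual binomial tail bound. Fix a set $V$ of $v\le(\ln n)^{9/10}$ vertices. For $i\in V$, let $D_i'$ be the contribution to $D_i$ of the edges leaving $V$. These variables are independent of each other and of the edges inside $V$. Also $|D_i-D_i'|\le bv=o(t)$. The exponential Markov inequality gives
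$$
P(D_i'>(1-2\eta)t)\le n^{-1+C\eta},\qquad P(|D_i'-\rho|>\delta t/2)\le n^{-c(\delta)}. \eqno(5.3)
$$
The first bound uses $ut\asymp\ln n$. For the upper tail in the second, $h(1+\delta\alpha/2)/h(\alpha)$ is bounded away from zero on $[2,\infty)$, because $h(\alpha)\sim b^{-1}\alpha\ln\alpha$. The lower tail is possible only if $\rho>\delta t/2$, and then $\rho\ge c(\delta)\ln n$.

The expected number of subtrees with $v$ vertices is ${n\choose v}v^{v-2}(\rho/n)^{v-1}\le n^{1+o(1)}$. Each additional edge multiplies this bound by $n^{-1+o(1)}$. Each marked irregular vertex multiplies it by $n^{-c(\delta)+o(1)}$, and a marked hub by $n^{-1+C\eta+o(1)}$. So all the forbidden configurations have expected number $o(1)$ if $m$ is large and $\eta_0$ is small. \hfill$\Box$

\vs
We recall the resolvent recursion on a finite weighted tree with root $i$. For $j\ne i$, put
$$
D_j^+=\sum_lX_{jl},\qquad G_j(z)=\Big(z-\sum_lX_{jl}G_l(z)\Big)^{-1},
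$$
where $l$ runs over the children of $j$. Suppose that all $D_j^+\le\rho'$ and that $z>2\sqrt{\rho'}$. Induction gives $1/z\le G_j(z)\le g_{\rho'}(z)\le2/z$. By successive Schur complements, the subtree below $j$ has its spectrum to the left of $z$, and $G_j$ is a diagonal entry of its resolvent. In particular, $G_j$ is convex and decreasing. The largest eigenvalue $\mu$ of the whole tree satisfies
$$
\mu>z\quad\Longleftrightarrow\quad\sum_{j\sim i}X_{ij}G_j(z)>z. \eqno(5.4)
$$

Call $i$ {\it good} if $B_{r+1}(i)$ is a tree and $|D_j^+-\rho|\le2\delta t$ for all $j$ at distance $1,\dots,r$ from $i$. Let $\mu_i$ be the largest eigenvalue of $W_{B_r(i)}$. For the children $j$ of a good root, the functions $G_j$ of the tree $B_r(i)$ satisfy
$$
G_j(z)=g_\rho(z)\big(1+O(\delta)+o(1)\big),\qquad |z/\Lambda-1|\le c_0, \eqno(5.5)
$$
uniformly, for a small constant $c_0>0$. Indeed, $G_j$ lies between the $r$-th iterates at zero of the maps $x\mapsto1/(z-\rho_\pm x)$, where $\rho_\pm=(\rho\pm2\delta t)_+$. These maps contract the intervals $[0,g_{\rho_\pm}(z)]$ with ratio at most $4\rho_+/z^2\le1-c$.

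\subsection{Reduction to trees}

We use a discrete form of the IMS localization formula \cite[Section 3.1]{CFKS}. Let $V$ and $A$ be vertex sets, and let $U$ be the $r$-neighborhood of $A$. If all vertices have at most $C\ln n$ neighbors, then
$$
\zeta_k(W_V)\le\zeta_k(W_{V\cap U}\oplus W_{V\setminus A})+C(\ln n)^{-3/5}. \eqno(5.6)
$$
To see this, put $\phi_i={\pi\over2}\min(1,{\rm dist}(i,A)/r)$. The map $x\mapsto(x\cos\phi,x\sin\phi)$ is an isometry from ${\mathbb R}^V$ into ${\mathbb R}^{V\cap U}\oplus{\mathbb R}^{V\setminus A}$. It compresses the direct sum to the matrix with entries $W_{ij}\cos(\phi_i-\phi_j)$. The difference between this matrix and $W_V$ has absolute row sums $O(r^{-2}\ln n)$. The min-max principle gives (5.6). By (5.1), the error in (5.6) is $o(\tau_n)$.

\vs\n{\bf Lemma 5.2.} {\it For each $\eta$ there is $\eta'>0$ such that w.h.p.\ $\zeta_1(W_{S^c})\le(1-\eta')\Lambda$.}
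\vs

{\it Proof.} Put $\rho'=\rho+\delta t$ and $z_0=(1-2\eta')\Lambda$. Choose the constants $\delta$ and $\eta'$ so small that $z_0>2\sqrt{\rho'}$ and $(1-\eta)tg_{\rho'}(z_0)<z_0$. We apply (5.6) with $V=S^c$ and with $A$ the set of irregular vertices, and bound the two blocks.

For $W_{A^c}$ we use Theorem 2.5 and Lemma 4.1 of Benaych-Georges, Bordenave and Knowles \cite{BBK}. Together they state the following. Let $M$ be symmetric, with zero diagonal and independent centered entries above it. Suppose that $\bE M_{ij}^2\le1/n$ and $|M_{ij}|\le1/q$, where $2\le q\le n^{1/13}$. Then, with probability at least $1-Cn^{3-cq\ln(1+\vep)}$, the matrix with entries
$$
{\bf 1}_{i=j}\Big(1+\sum_l{M_{il}^2\over z^2-M_{il}^2}\Big)-{zM_{ij}\over z^2-M_{ij}^2}
$$
is invertible for all $z\ge1+\vep$.

This matrix tends to the identity as $z\to\infty$, so it is positive definite for all these $z$. Take $M=W/\sqrt{\rho'}$ and $q=\sqrt{\rho'/b}\to\infty$. Restrict the matrix to $A^c$, where $\sum_lM_{il}^2\le1$ and $\sum_l|M_{il}|^3\le1/q$. We get $\zeta_1(M_{A^c})\le z+1/z+O(1/q)$ at $z=1+\vep$. As $\vep$ is arbitrary, w.h.p.\ $\zeta_1(W_{A^c})\le(1+o(1))z_0$.

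Now consider a component of the graph induced on $U$. Its irregular vertices are linked to each other by paths of length at most $2r+1$. By Lemma 5.1 there are fewer than $m$ of them, so the component has diameter $O(r)$. It has at most one cycle, since otherwise a breadth-first tree and two extra edges would give a connected subgraph with $O(r)$ vertices and two cycles.

Deleting at most $m$ edges therefore splits each component into trees with at most one irregular vertex each. This changes the eigenvalues by $O(1)$. Remove the hubs, and root each remaining tree at its irregular vertex if it has one. The root has degree at most $(1-\eta)t$, and the other degrees are at most $\rho'$. By (5.4), no eigenvalue of such a tree exceeds $z_0$. Hence $\zeta_1(W_{U\setminus S})\le z_0+O(1)$, and the lemma follows. \hfill$\Box$

\vs\n{\bf Lemma 5.3.} {\it Assume that (1.5) holds or that $\rho$ is constant. Fix $k$ and a small $\delta$. Let $\mu_{(k)}$ be the $k$-th largest of the numbers $\mu_i$ over good vertices $i$. Then w.h.p.
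$$
0\le\zeta_k(W)-\mu_{(k)}\le C(\ln n)^{-3/5},
$$
with $C$ independent of $\delta$. For each fixed $\eta\le\eta_0$, the $k$ largest values are w.h.p.\ attained at hubs.}
\vs

{\it Proof.} By Lemma 5.1, all hubs are good, and their balls $B_r(i)$ are disjoint and non-adjacent. Let $U$ be the union of these balls. Each ball with its center removed lies in $S^c$. By interlacing and Lemma 5.2, each ball has at most one eigenvalue above $(1-\eta')\Lambda$. If a good vertex $i$ is not a hub, then $B_r(i)\subset S^c$, so $\mu_i\le(1-\eta')\Lambda$. Thus the eigenvalues of $W_U\oplus W_{S^c}$ above this level are exactly the numbers $\mu_i$, with $i$ good, that exceed it.

There are at least $k$ such numbers w.h.p. Indeed, $D_{(k)}\ge(1-o(1))t$. So, by Lemma 5.1, the $k$ vertices of largest degree are w.h.p.\ good for any fixed smaller value of $\delta$. For these vertices, (5.4) and (5.5) give $\mu_i>(1-\eta')\Lambda$.

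The lower bound of the lemma now follows by interlacing. The upper bound is (5.6) with $A=S$ and $V=\{1,\dots,n\}$. \hfill$\Box$

\vs
Let ${\cal T}$ be the Galton--Watson tree with Poisson($\rho$) offspring and independent weights, cut after generation $r+1$. We use the following comparison. Fix $k$, and let ${\cal A}$ be a measurable class of weighted rooted trees. The probability that $B_{r+1}(1),\dots,B_{r+1}(k)$ are disjoint non-adjacent trees from ${\cal A}$ equals
$$
(1+o(1))P({\cal T}\in{\cal A})^k+o(n^{-k}),
$$
uniformly in ${\cal A}$. Indeed, outside an event of probability $o(n^{-k})$, all offspring numbers in either model are at most $\ln^2n$. The trees then have $n^{o(1)}$ vertices. At each step of a breadth-first exploration, the binomial and Poisson probabilities have ratio $1+O(n^{-1/2})$. The probability that no further edge joins the explored vertices is $1-o(1)$.

\subsection{Proof of Theorem 1.3 a)}

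Call a branch of ${\cal T}$, issuing from a child of the root, {\it regular} if $|D_j^+-\rho|\le2\delta t$ for all its vertices in generations $1,\dots,r$. The probability that a branch is not regular is at most $n^{-c(\delta)+o(1)}$, by the estimate used in (5.3). Let $\delta=\delta_n\to0$ so slowly that this probability is at most $(\ln n)^{-3}$, and that the eigenvalue bound of Lemma 5.3 holds w.h.p.\ for every fixed $k$.

Let $G_1,G_2,\dots$ be the resolvent functions of independent branches, conditioned to be regular and then cut after generation $r$. They are independent of the weights $X_j$ at the root. Put
$$
F(z)={1\over z}\sum_{j=1}^{N_\rho}X_jG_j(z),\qquad |z/\Lambda-1|\le c_0.
$$
Since $P(N_\rho>\ln^2n)=o(1/n)$, relation (5.4) gives
$$
P(\hbox{the root of }{\cal T}\hbox{ is good and }\mu>z)=(1+o(1))P(F(z)>1)+o(1/n).
$$
We define the centering by
$$
\Lambda_n=\inf\{z:\ |z/\Lambda-1|\le c_0,\ P(F(z)>1)\le1/n\}. \eqno(5.7)
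$$
By (5.5), $F(z)=(1+o(1))Y_\rho\,g_\rho(z)/z$, with a non-random bound on the error. By (1.6), for each $\vep>0$ we have $nP(Y_\rho>(1+\vep)t)\to0$ and $nP(Y_\rho>(1-\vep)t)\to\infty$. Hence $\Lambda_n\sim\Lambda$.

The variable $Y^*=tF(\Lambda_n)$ is compound Poisson with weights $X_j\Gamma_j$, where $\Gamma_j=tG_j(\Lambda_n)/\Lambda_n=1+o(1)$ uniformly. Let $u^*$ be its parameter (1.2) at the level $t$. Then $H'(u)=(1+o(1))H'((1+o(1))u^*)$. Since $(\ln H')'\ge c$ and $u\ge c$, we get $u^*\sim u$. Put $\pi_n=P(Y^*>t)$. Lemma 2.4 and monotonicity give
$$
P\big(Y^*>t+(x+o(1))/u\big)\sim e^{-x}\pi_n. \eqno(5.8)
$$

The functions $G_j$ are convex, and $g_\rho''=O(\Lambda^{-3})$. Comparing difference quotients in (5.5), we obtain $G_j'(z)=(1+o(1))g_\rho'(\Lambda)$ uniformly for $z\sim\Lambda$. Consequently,
$$
-{d\over dz}\ln{G_j(z)\over z}\sim{1\over\Lambda}+{1\over\sqrt{\Lambda^2-4\rho}}={2(t-\rho)^{3/2}\over t(t-2\rho)}={1\over ut\tau_n}.
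$$
For fixed $x$, this gives $tF(\Lambda_n+x\tau_n)=Y^*\exp\{-(x+o(1))/(ut)\}$. By (5.8),
$$
P\big(F(\Lambda_n+x\tau_n)>1\big)\sim e^{-x}\pi_n.
$$
By (5.7), the left side is at most $1/n$ for $x>0$ and exceeds $1/n$ for $x<0$. Therefore $n\pi_n\to1$, and
$$
nP(\hbox{the root of }{\cal T}\hbox{ is good and }\mu>\Lambda_n+x\tau_n)\to e^{-x}. \eqno(5.9)
$$

Let $J$ be a finite union of intervals, bounded below. We count the good vertices with $(\mu_i-\Lambda_n)/\tau_n\in J$. By (5.9) and the comparison with ${\cal T}$, the $k$-tuples at mutual distances greater than $2r+3$ contribute $(\int_Je^{-x}dx)^k+o(1)$ to the $k$-th factorial moment.

By (5.4) and (5.5), every counted vertex is a hub, for any fixed $\eta$ and large $n$. Summing over connecting paths and using (5.3), we find that the other $k$-tuples contribute at most $n^{-1+Ck\eta+o(1)}$. This is $o(1)$ for small $\eta$. So the points $(\mu_i-\Lambda_n)/\tau_n$, with $i$ good, converge to $\Pi$. By Lemma 5.3, the same holds for the eigenvalues.

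Finally, the numbers $\mu_i$ of good vertices depend only on the squared weights. Lemma 5.3 applied to $-W$ thus shows that $\|W\|=\zeta_1+o(\tau_n)$ w.h.p. \hfill$\Box$

\subsection{Proof of Theorem 1.3 b)}

Let $\rho$ be constant, and fix small $\delta$ and $\eta\le\eta_0$. For a hub $i$ we have $\mu_i^2\ge D_i>4(\rho+2\delta t)$. So the recursion applies at $z=\mu_i$, and gives
$$
\mu_i^2=D_i+\sum_{j,l}X_{ij}X_{jl}\,G_j(\mu_i)G_l(\mu_i). \eqno(5.10)
$$
Here $j$ runs over the children of $i$, and $l$ over those of $j$. At every vertex $j\ne i$ of the tree, the recursion also gives $1\le\mu_iG_j(\mu_i)\le\min(2,1+4D_j^+/\mu_i^2)$.

Put $Q_i=\sum_{j\sim i}X_{ij}D_j^+$. Two binomial tail bounds show that w.h.p.\ every ball of radius two has $O(\ln n)$ vertices. Then $Q_i=O(\ln n)$, and (5.10) gives $\mu_i^2=D_i+O(\ln\ln n)$ for all hubs. By (5.2), the $k$ largest $\mu_i$ are attained at vertices with $D_i>t-2t^{0.55}$. The expected number of such vertices is at most $n\exp\{-I+2ut^{0.55}\}\le\exp(t^{0.6})$.

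In ${\cal T}$, condition on the weights at the root $i$. Suppose that $D_i>t/2$ and that the root has at most $\ln^2n$ children. Then $Q_i$ is compound Poisson with bounded jumps, mean $\rho D_i$ and variance $O(D_i)$. By Bernstein's inequality, outside an event of probability $\exp(-ct^{0.7})$, we have $|Q_i-\rho D_i|\le D_i^{0.9}$, and $D_j^+\le t^{0.7}$ in the first two generations.

By the comparison with ${\cal T}$ and the union bound, these estimates hold w.h.p.\ for all vertices with $D_i>t-2t^{0.55}$. For these vertices, (5.10) becomes
$$
\mu_i^2=D_i+(1+O(t^{-0.3}))\,Q_i/\mu_i^2=D_i+\rho+O(t^{-0.1}).
$$
Lemma 5.3 now gives (1.10).

The error in (1.10) is $o(1/u)$, and $\tau_n\sim1/(2u\sqrt t)$. Hence, for $\Lambda_n\sim\sqrt t$, the points $(\zeta_k-\Lambda_n)/\tau_n$ converge to $\Pi$ if and only if the points $u(D_i+\rho-\Lambda_n^2)$ do. The remaining assertions follow from Theorem 1.2. \hfill$\Box$

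\end{document}
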